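# Separate Input and Output Budgets in the Node-Set Disturbance Decoupling Problem: Beating the Min-Cut Is Equivalent to Approximating Directed Sparsest Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** For networked systems, one min-cut minimizes the total number of input and output nodes that decouple a disturbance through an invariant set of nodes. If inputs and outputs have separate, jointly feasible budgets, a weighted min-cut meets them up to any two relative overshoots whose product is 1. We prove that lowering this product to $1-\eta$ is equivalent, up to constant factors and polynomial changes of size, to approximating directed sparsest cut within $1/\eta$. On $n$ nodes, the product $1-\Omega(1/\sqrt{\log n})$ is therefore attainable in randomized polynomial time. By a recent hardness theorem for sparsest cut, no constant below 1 is attainable for all pairs of overshoots unless P = NP, even on undirected networks.

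## I. Introduction

This paper concerns the Disturbance Decoupling Problem via Output Feedback (DDPOF) on a network where actuators and sensors are limited separately. The task is to shield target nodes from disturbed nodes with a static law $u=-Gy$. In geometric control, solvability is decided by a subspace that is both controlled and conditioned invariant [7].

Lebon and Altafini [10] take this subspace to be spanned by a set of nodes, with the inputs $\mathcal B$ and outputs $\mathcal C$ on its two boundaries. Lebon, de Vlas, Fichte and Altafini [11] minimize $|\mathcal B|+|\mathcal C|$ in this formulation by a min-cut on an extended network.

The sum treats actuators and sensors as interchangeable. Separate budgets give a cut problem with two criteria. For general cuts this is strongly NP-hard [16], and approximating one criterion under a strict bound on the other is related to densest $k$-subgraph [5]. A weighted sum exceeds feasible budgets by factors of at most $1+a$ and $1+1/a$, for any $a>0$ [14], [3]. In particular, it approximates the larger of the two costs within a factor 2 [2]. To our knowledge, this trade-off has been neither improved nor shown to be optimal.

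We determine how far it can be improved in the node-set formulation. Let $\Theta$ be the product of the two allowed relative overshoots.

- An $\alpha$-approximation for directed sparsest cut solves all instances with $\Theta\ge1-\Omega(1/\alpha)$ (Theorem 2).
- An algorithm for all instances with $\Theta\ge 1-\eta$ gives an $O(1/\eta)$-approximation for directed sparsest cut (Theorem 3).

With known results on sparsest cut, including the preprint [15], it follows that the min-cut can be beaten by $\Omega(1/\sqrt{\log n})$, but by no constant unless P = NP. In this lower bound the overshoots are part of the input and may be very unequal. For each fixed pair of overshoots, we prove hardness under the Small-Set Expansion Hypothesis (Theorem 4).

The lower bound adapts the encoding of bisection in [16]. The algorithm uses the round-or-cut scheme of [4] and the repeated removal of sparse cuts of [12]. Related uses of expansion are the $2-\Omega(1/\sqrt{\log n})$ approximation for vertex cover [8] and the biclique hardness of [13].

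## II. Background material

### A. Disturbance decoupling by node sets

Let $\mathcal G=(\mathcal V,\mathcal E,A)$ be a digraph on $n$ nodes, where $A_{ji}$ is the weight of $(v_i,v_j)$. It is *undirected* if $\mathcal E$ is symmetric. Consider
$$\dot x=Ax+Bu+Dw,\qquad y=Cx,\qquad z=Tx,$$
where $B,C,D,T$ select the node sets $\mathcal B,\mathcal C,\mathcal D,\mathcal T$, and $\mathcal D\cap\mathcal T=\emptyset$.

A node set $\mathcal W$ is *feasible* if $\mathcal D\subseteq\mathcal W\subseteq\mathcal V\setminus\mathcal T$. Denote by $\partial_-\mathcal W$ the set of tails, and by $\partial_+\mathcal W$ the set of heads, of the edges leaving $\mathcal W$. If $\mathcal W$ is feasible, $\mathcal B=\partial_+\mathcal W$ and $\mathcal C=\partial_-\mathcal W$, then $G=B^\top AC^\top$ decouples $w$ from $z$ [10].

### B. The extended network

The extended network of [11] has a source $s$, a sink $t$, and nodes $v_i^{\rm in},v_i,v_i^{\rm out}$ for each $i$. It has three kinds of arcs:

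- *input arcs* $(v_i^{\rm in},v_i)$;
- *output arcs* $(v_i,v_i^{\rm out})$;
- *forbidden arcs*, namely $(v_i,v_j^{\rm in})$ and $(v_i^{\rm out},v_j)$ for $(v_i,v_j)\in\mathcal E$, the arcs from $s$ to $\mathcal D$, and the arcs from $\mathcal T$ to $t$.

A *cut* is a node set containing the source and not the sink.

**Proposition 1 ([11], proofs of Lemma 2 and Theorem 5).** *For every feasible $\mathcal W$, some cut is left exactly by the input arcs of $\partial_+\mathcal W$ and the output arcs of $\partial_-\mathcal W$. Conversely, if no forbidden arc leaves a cut $X$, then $\mathcal W=X\cap\mathcal V$ is feasible and these input and output arcs all leave $X$.*

### C. Sparsest cut

**Problem 1 (Directed sparsest cut).** *Given a digraph $H$ on $h$ nodes, with nonnegative integer arc weights $\omega$ and node weights $\pi$ written in unary, minimize*
$$\frac{\omega(Z)}{\min\{\pi(Z),\pi(Z^c)\}}$$
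*over the node sets $Z$ with positive denominator. Here $\omega(Z)$ is the weight of the arcs leaving $Z$.*

The Small-Set Expansion Hypothesis (SSEH) states that for each $\varepsilon>0$ there is $\zeta>0$ such that the following is NP-hard: decide whether, in a regular graph, some set containing a fraction $\zeta$ of the nodes has conductance at most $\varepsilon$, or all such sets have conductance at least $1-\varepsilon$.

**Theorem 1 (Known results).**

*(a) ([1]; [9] for node weights.) Problem 1 has a randomized polynomial-time $O(\sqrt{\log h})$-approximation.*

*(b) ([15].) On undirected graphs with nonnegative rational weights, it is NP-hard to approximate $\min_Z\omega(Z)/(|Z||Z^c|)$ within any fixed factor.*

*(c) ([17], main theorem, with the Gaussian profile bounded below.) Assume SSEH. There is $c_0>0$ such that, for every integer $q\ge2$ and all small $\varepsilon>0$, it is NP-hard to distinguish the following cases for a weighted undirected graph of total volume 1:*

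- *YES: the nodes split into $q$ sets, each of volume $1/q$ and cut weight at most $2\varepsilon/q$;*
- *NO: each set of volume $\nu\le1/2$ has cut weight at least $c_0\sqrt\varepsilon\,\nu-\varepsilon$.*

## III. The DDPOF with separate budgets

**Problem 2 (Two-budget DDPOF).** *The data are $\mathcal G,\mathcal D,\mathcal T$, integer budgets $m,p\ge1$, and integer limits $\bar m\in[m,n]$, $\bar p\in[p,n]$. It is promised that some feasible $\mathcal W^*$ has $|\partial_+\mathcal W^*|\le m$ and $|\partial_-\mathcal W^*|\le p$. Find a feasible $\mathcal W$ with $|\partial_+\mathcal W|\le\bar m$ and $|\partial_-\mathcal W|\le\bar p$.*

The *overshoot product* of an instance is
$$\Theta=\frac{\bar m-m}{m}\cdot\frac{\bar p-p}{p}.$$

For particular weights, a general invariant subspace may need fewer nodes than any node set. The next proposition shows that nothing is lost if inputs and outputs are on distinct nodes and the placement must serve all weights, zero included.

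**Proposition 2.** *Let $\mathcal B\cap\mathcal C=\emptyset$. Suppose that a decoupling gain $G$ exists for every $A$ whose support is contained in $\mathcal E$. Then some feasible $\mathcal W$ has $\partial_+\mathcal W\subseteq\mathcal B$ and $\partial_-\mathcal W\subseteq\mathcal C$.*

*Proof.* Let $\mathcal W$ be the set reachable from $\mathcal D$ without edges of $\mathcal C\times\mathcal B$. If it misses $\mathcal T$, we are done. Otherwise take a simple $\mathcal D$-to-$\mathcal T$ path $v_1,\dots,v_k$ with no such edge. Let $A$ be 1 on its edges and 0 elsewhere, and let $G$ be arbitrary.

In $A-BGC$, a node off the path has a zero row or a zero column. The transfer function from $v_1$ to $v_k$ is therefore that of the principal submatrix on the path. By Cramer's rule, its numerator at frequency zero is, up to sign, the minor with rows $v_2,\dots,v_k$ and columns $v_1,\dots,v_{k-1}$.

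For each $i$, either $v_i\notin\mathcal C$ or $v_{i+1}\notin\mathcal B$. So the $i$-th column or the $i$-th row of this minor is the $i$-th unit vector. The minor equals 1, and no $G$ decouples, a contradiction. ∎

## IV. Solving the DDPOF with separate budgets

### A. The weighted min-cut

Give the input arcs capacity $1/\bar m$ and the output arcs capacity $1/\bar p$. Let $\rho_1\le\rho_2$ be the numbers $m/\bar m$ and $p/\bar p$ in increasing order. Color the arcs associated with $\rho_1$ *red* and those associated with $\rho_2$ *blue*. Forbidden arcs are red, with capacity 2.

Write $c_e$ for the capacity of $e$, and $f_1(X)$, $f_2(X)$ for the red and blue capacity leaving $X$. A cut is *acceptable* if $f_1,f_2\le1$. By Proposition 1, an acceptable cut solves Problem 2, and the promise gives a cut $X^*$ with $f_i(X^*)\le\rho_i$. Moreover,
$$\Theta\ge1-\eta\iff\rho_1+\rho_2\le1+\eta\rho_1\rho_2.\tag{1}$$

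If the min-cut value is at most 1, a minimum cut is acceptable. By (1), this always happens when $\Theta\ge1$, which is the classical trade-off.

Assume from now on that the min-cut value exceeds 1. By flow integrality, there is a flow $\varphi$ of value 1 made of $\bar m\bar p$ simple paths, each of weight $1/(\bar m\bar p)$.

Put $\delta=10^{-3}$. Add a new source $s'$ and a new sink $t'$, with blue arcs $(s',s)$ and $(t,t')$ of capacity $1+\delta$, and extend the paths. Neither new arc can leave an acceptable cut.

Define $g=f_1+f_2-1\ge0$. The net flow out of any cut is 1, so
$$\text{the flow entering a cut }X\text{ is at most }g(X).\tag{2}$$

A cut that is not acceptable has exactly one of three types:

- *costly*, if $g>\delta$;
- *red*, if $g\le\delta$ and $f_1>1$, in which case $f_2<g$;
- *blue*, if $g\le\delta$ and $f_2>1$, in which case $f_1<g$.

### B. Going beyond the min-cut

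Suppose that an $\alpha$-approximation oracle for Problem 1 is available, with $\alpha\ge1$ an integer. The idea is to examine the region between a blue cut and a red cut. A balanced sparse cut of that region mixes the two colors and gives an acceptable cut. If none is found, we obtain a linear inequality satisfied by $X^*$.

For $Z\subseteq S$, let
$$\omega_S(Z)=c(Z\to S\setminus Z)+\varphi(S\setminus Z\to Z).$$
This is the cut function of the digraph on $S$ in which each arc $e$ has weight $c_e$ and its reversal has weight $\varphi_e$.

**Lemma 1.** *Let $X\subset Y$ be cuts, with $X$ blue and $Y$ red, and let $S=Y\setminus X$. For a flow path $P$, let $P^-$ be the tail of its first arc leaving $Y$. In polynomial time, using the oracle, one finds either an acceptable cut or a family $\mathcal K^-$ of paths of weight at least $0.97$ such that:*

*(a) for $P\in\mathcal K^-$, the first arc of $P$ leaving $Y$ is red;*

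*(b) for any cut $X'$, if the paths $P\in\mathcal K^-$ with $P^-\in X'$ have weight $\kappa\le0.9$, then $\kappa\le(13\alpha/\delta)\,\omega_S(X'\cap S)$.*

*Proof.* Discard the paths whose first arc leaving $Y$ is blue or has its tail in $X$. Their weight is at most $f_2(Y)+f_1(X)\le2\delta$. For $v\in S$, let $\pi(v)$ be the weight of the remaining paths with $P^-=v$. Then $1-2\delta\le\pi(S)\le1$. After multiplication by $\bar m\bar p$, all weights on $S$ are polynomially bounded integers.

Start with $U=U'=\emptyset$ and repeat the following while $\pi(U\cup U')\le0.02$. Let $\pi'$ be $\pi$ set to zero on $U\cup U'$, and call the oracle on $(S,\omega_S,\pi')$. If it returns a set $Z$ with
$$\omega_S(Z)\le\delta\min\{\pi'(Z),\pi'(S\setminus Z)\},$$
add $Z$ to $U$ when $\pi'(Z)\le\pi'(S\setminus Z)$, and add $S\setminus Z$ to $U'$ otherwise. If it returns no such set, stop. Each step adds a node of positive weight, so there are at most $|S|$ steps.

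*Case 1: the process stops.* Let $\mathcal K^-$ consist of the remaining paths with $P^-\notin U\cup U'$. Its weight is at least $0.97$, and (a) holds. The oracle's guarantee gives
$$\omega_S(X'\cap S)\ge\frac\delta\alpha\min\{\kappa,\,0.97-\kappa\}\ge\frac{\delta\kappa}{13\alpha}$$
for $\kappa\le0.9$, which is (b).

*Case 2: the loop condition fails.* Then $0.02<\pi(U\cup U')\le0.52$. Cut functions are subadditive under unions and intersections, and the newly added weights sum to at most 1. Hence $\omega_S(U)\le\delta$ and $\omega_S(S\setminus U')\le\delta$. One of $U,U'$ has weight at least $0.01$. So some $Z\in\{U,S\setminus U'\}$ satisfies
$$\pi(Z)\ge0.01,\qquad\pi(S\setminus Z)\ge0.01,\qquad\omega_S(Z)\le\delta.$$

We show that $X\cup Z$ is acceptable. An arc leaving it either starts in $X$, or goes from $Z$ to $S\setminus Z$, or starts in $Z$ and leaves $Y$. The red arcs leaving $Y$ from $S\setminus Z$ have capacity at least $\pi(S\setminus Z)$. Thus
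$$f_1(X\cup Z)\le f_1(X)+\delta+f_1(Y)-0.01\le0.99+3\delta<1.$$

A remaining path with $P^-\in Z$ enters $Z$ before it leaves $Y$. Paths of weight at most $\delta$ enter from $S\setminus Z$, and paths of weight at most $f_1(X)\le\delta$ enter from $X$ by a red arc. The blue capacity from $X$ to $Z$ is therefore at least $0.01-2\delta$. Thus
$$f_2(X\cup Z)\le f_2(X)-(0.01-2\delta)+\delta+f_2(Y)\le0.99+5\delta<1.\qquad∎$$

Reversing all arcs and complementing all cuts gives a *mirror version* of Lemma 1, for a red cut $Y$ contained in a blue cut $X$. There $S=X\setminus Y$, and $P^+$ is the head of the last arc of $P$ leaving $Y$. This arc is red for every path of the resulting family $\mathcal K^+$. In (b), $\kappa$ is the weight of the paths $P\in\mathcal K^+$ with $P^+\notin X'$.

Next consider the relaxation, in variables $\xi_i,\ell_e\in[0,1]$,
$$\begin{gathered}\xi_{s'}=1,\qquad\xi_{t'}=0,\qquad\ell_e\ge\xi_i-\xi_j\ \text{ for }e=(i,j),\\ \sum_{e\text{ red}}c_e\ell_e\le\rho_1,\qquad\sum_{e\text{ blue}}c_e\ell_e\le\rho_2.\end{gathered}\tag{3}$$
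Put $\ell'_e=\ell_e-\xi_i+\xi_j$. We identify a cut $X$ with the point at which $\xi$ indicates $X$ and $\ell$ indicates the arcs leaving $X$. At that point $\ell'$ indicates the arcs entering $X$. The cut $X^*$ satisfies (3).

**Lemma 2.** *Let $\Theta\ge1-\eta$ with $\eta=10^{-8}/\alpha$. Given a rational solution $(\xi,\ell)$ of (3), one finds in polynomial time, using the oracle, either an acceptable cut or a linear function $\Lambda$ with*
$$\Lambda(\xi,\ell)<\rho_1/2\le\Lambda(X^*).$$

*Proof.* **Step 1: the chain.** The level sets $\{\xi\ge\theta\}$, $0<\theta\le1$, form a chain of cuts $X_k$, and $\xi$ is a convex combination $\sum_k\lambda_k\mathbf 1_{X_k}$. If they are absent, add the blue cuts $\{s'\}$ and $\{t'\}^c$ with coefficient zero. If some $X_k$ is acceptable, return it.

Let $\sigma_e=\ell_e-\max\{0,\xi_i-\xi_j\}\ge0$. Then
$$\ell_e=\sigma_e+\sum_k\lambda_k[e\text{ leaves }X_k],\qquad \ell'_e=\sigma_e+\sum_k\lambda_k[e\text{ enters }X_k].\tag{4}$$
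By (1) and (3), and since $f_1>1$ on red cuts,
$$\sum_k\lambda_kg(X_k)+\sum_ec_e\sigma_e\le\eta\rho_1,\qquad\sum_{X_k\text{ red}}\lambda_k\le\rho_1.\tag{5}$$

**Step 2: definition of $\Lambda$.** Ignore the costly cuts. What remains of the chain begins and ends with a blue cut. Call a maximal run of red cuts in it a *block*.

Consider a block with first member $Y^-$, last member $Y^+$, and neighboring blue cuts $X^-\subset Y^-$ and $X^+\supset Y^+$. Its two *slabs* are $Y^-\setminus X^-$ and $X^+\setminus Y^+$. The slabs of all blocks are pairwise disjoint, and no red or blue cut of the chain splits a slab.

Apply Lemma 1 to $X^-\subset Y^-$ and its mirror version to $Y^+\subset X^+$. Unless an acceptable cut is found, the block receives a family $\mathcal K=\mathcal K^-\cap\mathcal K^+$ of weight at least $0.94$. The *segment* of $P\in\mathcal K$ is its part from $P^-$ to $P^+$. Its first and last arcs are red, and it contains every arc of $P$ that leaves a cut of the block.

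Call a pair $(P,e)$, with $e\in P$, *covered* if $e$ lies in a segment of $P$ for some block. Each pair has the weight of its path. For a cut $X$, define:

- $\Lambda_1(X)$, the weight of the uncovered pairs $(P,e)$ with $e$ red and leaving $X$;
- $\Lambda_2(X)$, the weight of the covered pairs $(P,e)$ with $e$ blue and leaving $X$;
- $\Lambda_3(X)=\sum_S\omega_S(X\cap S)$, summed over all slabs.

The first two are linear in $\ell$. The third is $\sum(c_e\ell_e+\varphi_e\ell'_e)$, summed over the arcs with both ends in the same slab. Set
$$\Lambda=\Lambda_1+3\Lambda_2+(13\alpha/\delta)\Lambda_3.$$

**Step 3: $\Lambda$ is large at $X^*$.** By (1), $g(X^*)\le\eta\rho_1$ and $\rho_1\le0.6$. For each block, let $\kappa^-$ and $\kappa^+$ be the weights in item (b) of Lemma 1 and of its mirror version, with $X'=X^*$.

Suppose first that some block has $\kappa^-,\kappa^+>0.9$. Then paths of weight more than $0.8$ have a segment that starts inside $X^*$ and ends outside it. The paths that leave $X^*$ by a red arc have weight at most $\rho_1\le0.6$. Hence $3\Lambda_2(X^*)\ge0.6\ge\rho_1$.

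Otherwise $\min\{\kappa^-,\kappa^+\}\le0.9$ in every block, and Lemma 1 gives
$$\sum_{\text{blocks}}\min\{\kappa^-,\kappa^+\}\le(13\alpha/\delta)\Lambda_3(X^*).$$
By (2), the paths that leave $X^*$ exactly once, and do so by a red arc, have weight at least
$$1-\eta\rho_1-\rho_2\ge(1-2\eta)\rho_1.$$
Take such a path $P$ and its leaving arc $e$. If $(P,e)$ is uncovered, it counts in $\Lambda_1(X^*)$. If a block covers it, then $P^-\in X^*$ and $P^+\notin X^*$, so $P$ counts in both $\kappa^-$ and $\kappa^+$ of that block. Therefore $\Lambda(X^*)\ge(1-2\eta)\rho_1\ge\rho_1/2$.

**Step 4: $\Lambda$ is small at $(\xi,\ell)$.** Let $\Gamma=2\cdot10^7\alpha$. Let $X$ be a cut of the chain, and write $g=g(X)$.

*If $X$ is costly,* then $\Lambda_1+3\Lambda_2\le3(1+g)$, and $\Lambda_3\le1+2g$ by (2). Since $1<1000g$, we get $\Lambda(X)\le\Gamma g$.

*If $X$ is red,* then $\Lambda_3=0$ and $\Lambda_2\le f_2\le g$. Only paths outside the family $\mathcal K$ of its block contribute to $\Lambda_1$. Each leaves $X$ once more than it enters, so $\Lambda_1\le0.06+g$ by (2). Thus $\Lambda(X)\le0.06+4g$.

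*If $X$ is blue,* then $\Lambda_3=0$ and $\Lambda_1\le f_1\le g$. Let $(P,e)$ contribute to $\Lambda_2$, and consider a block covering it. There are two possibilities.

- If $X\subset Y^-$, then $P$ first leaves $X$ no later than the first arc of the segment. That arc is red, so it precedes $e$.
- If $X\supset Y^+$, the symmetric argument shows that $P$ leaves $X$ again after $e$.

In both cases $P$ leaves $X$ some $j\ge2$ times, and enters it $j-1\ge j/2$ times. By (2), $\Lambda_2\le2g$, and so $\Lambda(X)\le7g$.

Finally, the coefficients of $\ell_e$ and $\ell'_e$ in $\Lambda$ sum to at most $\Gamma c_e$. By (4) and (5),
$$\Lambda(\xi,\ell)\le0.06\rho_1+\Gamma\eta\rho_1=0.26\rho_1.\qquad∎$$

**Algorithm 1** (Two-budget DDPOF)

1. Compute a minimum cut of the colored extended network. If its value is at most 1, go to step 4.
2. Compute the flow paths, and add $s'$ and $t'$.
3. Run the ellipsoid method in the variables $(\xi,\ell)$. Answer a query that violates (3) with a violated constraint. For any other query, apply Lemma 2: go to step 4 if it finds an acceptable cut, and otherwise answer with $\Lambda\ge\rho_1/2$.
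4. For the acceptable cut $X$ found, return $\mathcal W=X\cap\mathcal V$.

**Theorem 2.** *Suppose that Problem 1 has a polynomial-time $\alpha(N)$-approximation on instances of size $N$, where $\alpha$ is nondecreasing, integer-valued and computable in polynomial time. Then Algorithm 1 solves Problem 2 in polynomial time whenever*
$$\Theta\ge1-10^{-8}/\alpha(n^{O(1)}).$$
*The same holds for randomized algorithms.*

*Proof.* The single 0–1 point $X^*$ is a well-described polytope. Until an acceptable cut is found, step 3 answers each query with an inequality of polynomial encoding length that strictly separates the query from $X^*$. Given such answers, the ellipsoid method finds a point of a nonempty well-described polytope in polynomial time [6, Thm. 6.4.1]. So either Lemma 2 produces an acceptable cut, or the method outputs $X^*$, which is acceptable.

For a randomized oracle, repeat each call and keep the best answer. All calls then meet the guarantee with high probability. ∎

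### C. Optimality

We now encode Problem 1 in Problem 2. Given $(H,\omega,\pi)$ and an integer $L\ge1$, let $\Pi$ be the total node weight. Build the following network, where "joined" means connected in both directions.

1. Each node $i$ of $H$ has a main *port*, joined to $L\pi(i)$ new disturbance nodes and $L\pi(i)$ new target nodes.
2. Each arc $(i,j)$ of weight $\omega_{ij}$ gives $L\omega_{ij}$ edges, each from a new port of $i$ to a new port of $j$.
3. Each node $i$ has $2L\Pi$ *hubs*, each joined to all ports of $i$.

If $H$ is undirected, each of its edges gives $L\omega_{ij}$ joined pairs of ports in item 2. The network is then undirected.

**Lemma 3.** *(a) Every node set $Z$ of $H$ gives a feasible $\mathcal W$ with*
$$|\partial_+\mathcal W|\le L(\pi(Z)+\omega(Z))+h,\qquad|\partial_-\mathcal W|\le L(\pi(Z^c)+\omega(Z))+h.$$
*(b) Every feasible $\mathcal W$ with $|\partial_+\mathcal W|,|\partial_-\mathcal W|<L\Pi$ gives a set $Z$ with*
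$$|\partial_+\mathcal W|\ge L(\pi(Z)+\omega(Z)),\qquad|\partial_-\mathcal W|\ge L(\pi(Z^c)+\omega(Z)).$$

*Proof.* For (b), suppose that $\mathcal W$ separates two ports of $i$. Then each of the $2L\Pi$ hubs of $i$ lies in one of the two boundaries, which is impossible. Let $Z$ be the set of nodes whose ports lie in $\mathcal W$.

The targets attached to $Z$ lie in $\partial_+\mathcal W$, and the disturbances attached to $Z^c$ lie in $\partial_-\mathcal W$. Each of the $L\omega(Z)$ edges from a port in $\mathcal W$ to a port outside it adds one further node to each boundary.

For (a), let $\mathcal W$ consist of $\mathcal D$ and the ports and hubs of $Z$. Apart from the nodes just counted, only the $h$ main ports can lie in a boundary. ∎

**Theorem 3.** *Let $\eta(n)\in(0,1]$ be nonincreasing. Suppose that Problem 2 is solvable in polynomial time whenever $\Theta\ge1-\eta(n)$. Then Problem 1 has a polynomial-time $16/\eta(N^{O(1)})$-approximation. If the algorithm handles only undirected networks, the conclusion holds for undirected $H$.*

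*Proof.* Let $\psi$ be the optimum of Problem 1. The case $\psi=0$ is solved by reachability, so assume $\psi>0$. All networks below have at most $\bar n=N^{O(1)}$ nodes. Put $\varepsilon=\eta(\bar n)/8$.

Suppose first that $\psi\le\varepsilon$. Take $L=h+1$ and $\bar m=\bar p=L\Pi-1$. For an optimal $Z^*$, write $\pi_1=\pi(Z^*)$, $\pi_2=\Pi-\pi_1$ and $\omega^*=\omega(Z^*)\ge1$. By Lemma 3(a), the budgets
$$m=L(\pi_1+2\omega^*)-1,\qquad p=L(\pi_2+2\omega^*)-1$$
satisfy the promise. Since $\omega^*\le\varepsilon\min\{\pi_1,\pi_2\}$,
$$\Theta\ge\frac{(\pi_2-2\omega^*)(\pi_1-2\omega^*)}{(\pi_1+2\omega^*)(\pi_2+2\omega^*)}\ge\left(\frac{1-2\varepsilon}{1+2\varepsilon}\right)^2\ge1-8\varepsilon.$$

Run the algorithm, up to its time bound, for all pairs $(m,p)$, and check each output. Some run returns a feasible set within the limits. Lemma 3(b) then gives $Z$ with $\pi(Z)+\omega(Z)<\Pi$ and $\pi(Z^c)+\omega(Z)<\Pi$. This says that $Z$ has ratio less than 1.

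In general, let $\tau$ be the power of two with $\psi/\varepsilon\le\tau<2\psi/\varepsilon$. Then $\tau\ge1/\Pi$. If $\tau$ exceeds the total arc weight, any $Z$ with positive denominator has ratio below $\tau$.

Otherwise multiply $\pi$ by $\tau$ if $\tau\ge1$, and multiply $\omega$ by $1/\tau$ if $\tau<1$. The weights remain polynomially bounded, and the optimum becomes at most $\varepsilon$. We thus find a set whose original ratio is below $\tau$. Trying all candidates for $\tau$ gives a ratio below $2\psi/\varepsilon=16\psi/\eta(\bar n)$. ∎

**Theorem 4.**

*(a) For some constant $c>0$, Problem 2 is solvable in randomized polynomial time whenever $\Theta\ge1-c/\sqrt{\log n}$.*

*(b) Fix $\eta\in(0,1]$. Unless P = NP, no polynomial-time algorithm solves Problem 2 on all undirected instances with $\Theta\ge1-\eta$.*

*(c) Assume SSEH and P ≠ NP, and fix $a,b>0$ with $ab<1$. No polynomial-time algorithm solves Problem 2 on all undirected instances with $\bar m=\lfloor(1+a)m\rfloor$ and $\bar p=\lfloor(1+b)p\rfloor$.*

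*Proof.* Item (a) follows from Theorems 1(a) and 2.

(b) By Theorem 3, such an algorithm would approximate undirected Problem 1 within a constant $\alpha$. For $\pi\equiv1$, its objective is within a factor 2 of $h$ times the objective of Theorem 1(b). It remains to handle rational weights. We may assume that $h>2\alpha$ and that the optimum is positive.

Guess the largest edge weight $\omega_0$ in an optimal cut. Replace each weight $\omega_e$ by $\lceil h^2\min\{\omega_e/\omega_0,h^4\}\rceil$. The ratio of that cut grows by a factor of at most $2h^2/\omega_0$, and becomes at most $2h^4$. A cut containing a truncated edge has ratio at least $h^5$, so it is not returned. The ratio of every other cut grows by a factor of at least $h^2/\omega_0$. The returned cut is thus a $2\alpha$-approximation for the original weights, and Theorem 1(b) gives P = NP.

(c) Since $ab<1$, we have $1/(1+a)+1/(1+b)>1$. Choose a rational $\rho=j/q\in(0,1)$ and $\zeta>0$ with
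$$(1+a)(\rho+\zeta)\le1-\zeta,\qquad(1+b)(1-\rho+\zeta)\le1-\zeta.$$

Take an instance of Theorem 1(c) with $h$ large, and put $K=h^3$ and $L=1$. Let $\pi$ be the node volumes times $K$, and let $\omega$ be the edge weights times $K\zeta/(4\varepsilon)$, all rounded down. Rounding changes $\pi(Z)$ and $\omega(Z)$ by $o(K)$. Set
$$m=\lfloor(\rho+\zeta)K\rfloor,\qquad p=\lfloor(1-\rho+\zeta)K\rfloor.$$
Both limits are then at most $(1-\zeta)K<\Pi$.

In the YES case, a union $Z$ of $j$ parts has volume $\rho$ and $\omega(Z)\le\zeta K/2$. The promise holds by Lemma 3(a).

In the NO case, suppose that a feasible set lies within the limits. Lemma 3(b) gives a set $Z$ such that both $Z$ and $Z^c$ have volume at least $\zeta/2$, and the cut weight is at most $5\varepsilon/\zeta$. For small $\varepsilon$ this is less than $c_0\sqrt\varepsilon\,\zeta/2-\varepsilon$, a contradiction. Checking the algorithm's output therefore distinguishes the two cases. ∎

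**Remark 1.** Consider minimizing $\max\{|\partial_+\mathcal W|,|\partial_-\mathcal W|\}$, with optimum $m\ge1$. The algorithm of [11] achieves at most $2m-1$, since both boundaries are nonempty. With $\eta=c/\sqrt{\log n}$, Theorem 4(a) achieves at most $\lceil(2-\eta/2)m\rceil$ after trying all $m$. The better of the two is at most $(2-\eta/4)m$. By Theorem 4(c), no constant factor below 2 is possible under SSEH unless P = NP.

**Remark 2.** Lemmas 1 and 2 do not use the shape of the extended network. Theorem 2 therefore holds for every directed two-criteria $s$–$t$ cut problem with polynomially bounded integer costs and limits.

## V. Numerical example

**Example 1.** Let $H$ be one undirected edge of weight 1 whose two ends have weight $k\ge3$. With $L=1$, the construction of Section IV-C has $12k+4$ nodes. The choices of $Z$ give

| $Z$ | inputs | outputs |
|---|---|---|
| empty | $2$ | $2k$ |
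| one node | $k+2$ | $k+2$ |
| both nodes | $2k$ | $2$ |

Take $m=p=k+2$ and $\bar m=\bar p=2k-1$. Any set within the limits corresponds to the middle row, and needs at least $k+2$ nodes of each kind. For any nonnegative prices on inputs and outputs that sum to 1, it costs at least $k+2$, while one of the other two rows costs at most $k+1$. Hence no weighted min-cut meets the limits.

Here $\Theta=((k-3)/(k+2))^2$, which is about $0.904$ for $k=100$. The weighted min-cut thus fails already at $\Theta=1-O(1/n)$, whereas Theorem 4(a) covers these instances for all large $k$.

## VI. Conclusions

In the node-set DDPOF, a weighted version of the min-cut of [11] meets two feasible budgets with overshoot product 1. The possible improvement is governed by the approximability of directed sparsest cut. It is at least of order $1/\sqrt{\log n}$ with randomization and, by [15], it cannot be a constant unless P = NP. The constants in Algorithm 1 were not optimized, so the gain is asymptotic. We leave open whether SSEH can be removed from the lower bound for fixed overshoots.
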